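\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\op}{o_{\PP}}

\begin{document}
\title{Local mixing time of the spectrum of the Rosenthal walk on $SO(N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform Rosenthal walk on $SO(N)$ rotates by a uniform angle in a uniform plane at each step. We find when its eigenvalues near a fixed point $e^{iE}$, $0<E<\pi$, acquire the sine statistics of a Haar matrix. From the identity, the statistics after $t$ steps are Poisson if $1\ll t\ll\sqrt N$ and sine if $t\gg\sqrt N$. From the worst starting point the threshold is $N/4$ to first order. From equally spaced eigenvalues any diverging number of steps suffices. The sine limits all come from one criterion for the product of two conjugacy classes: under three nondegeneracy conditions, it is enough that an explicit function of the subordination points diverges, however slowly. The new ingredient is a M\"obius normalization that makes the resolvent estimates uniform, even when both classes differ from the identity in rank $o(N)$. The limit is identified by the loop equation theorem of Bourgade and Huang.
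\end{abstract}

Let $S_1,S_2,\ldots$ be independent rotations of $\R^N$, each through a uniform angle in a uniformly random two-plane, and put $X_t=S_1\cdots S_t$. This is the uniform Rosenthal walk of Jiang \cite{Jiang}; in the original walk \cite{Rosenthal} the angle is fixed. Jiang bounded its total variation mixing time by $O(N^3)$. Hough and Jiang \cite{HJ} then proved cutoff at $\frac12N\log N$ for odd $N$. The law of $X_t$ is conjugation invariant, so its distance from Haar measure is carried entirely by the eigenvalues. Our goal is to find how many steps the eigenvalues need to reach equilibrium \emph{locally}. For random transpositions, Schramm \cite{Schramm} answered the corresponding question about the long cycles.

Fix $E\in(0,\pi)$ and put $z=e^{-iE}$. A sequence of random elements of $SO(N)$, with eigenangles $\theta_j\in(-\pi,\pi]$, \emph{has sine statistics at $E$} if there are deterministic numbers $D_N>0$, called the density, such that
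\[
\sum_j\delta_{D_N(\theta_j-E)}
\]
converges in law, for the vague topology, to the determinantal process with kernel $\frac{\sin\pi(x-y)}{\pi(x-y)}$. Haar matrices have this property with $D_N=N/2\pi$. Poisson statistics are defined in the same way, with the Poisson process of intensity one as the limit.

\begin{theorem}\label{walk}
Let $t=t_N$ and fix $\epsilon>0$.
\begin{enumerate}[(i)]
\item If $t\to\infty$ and $t/\sqrt N\to0$, then $X_t$ has Poisson statistics at $E$, with density $t/\pi$.
\item If $t/\sqrt N\to\infty$, then $X_t$ has sine statistics at $E$. The density is $t/\pi$ when $t=o(N)$.
\item If $t\ge(\frac14+\epsilon)N$, then $gX_t$ has sine statistics at $E$ for every deterministic sequence $g=g_N\in SO(N)$. If $t\le(\frac14-\epsilon)N$, this fails for some sequence.
\end{enumerate}
\end{theorem}

We obtain the sine limits by cutting the walk into two factors and conditioning on their conjugacy classes. Let $\tau=\frac1N\tr$ and let $\DD$ be the open unit disc. For $X\in SO(N)$ and $\omega\in\DD$ set
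\[
G_X(\omega)=\tau\big((1-\omega X)^{-1}\big),\qquad \eta_X=1-1/G_X,\qquad f_X(\omega)=\eta_X(\omega)/\omega .
\]
Since $\re G_X>\frac12$, the Schwarz lemma gives $|f_X|\le1$. Also $f_X(0)=\tau(X)$. We write $f[x,y]$ for the divided difference $(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$.

\begin{theorem}\label{main}
Let $g=g_N$ and $h=h_N$ be deterministic elements of $SO(N)$, and let $V$ be Haar distributed on $SO(N)$. Suppose that $\omega_1,\omega_2\in\DD$, depending on $N$, satisfy
\begin{equation}\label{sub}
\omega_2=zf_g(\omega_1),\qquad \omega_1=zf_h(\omega_2).
\end{equation}
Put $\eta=\omega_1\omega_2/z$. Assume that
\[
\kappa:=N\,\frac{(1-|\omega_1|^2)(1-|\omega_2|^2)}{|1-\eta|^2}\longrightarrow\infty,
\]
and that the three numbers
\begin{equation}\label{three}
\eta^2,\qquad z^2f_g'(\omega_1)f_h'(\omega_2),\qquad f_g[\omega_1,\bar\omega_1]\,f_h[\omega_2,\bar\omega_2]
\end{equation}
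stay bounded away from $1$. Then $gVhV^{-1}$ has sine statistics at $E$, with density $\frac N{2\pi}\frac{1-|\eta|^2}{|1-\eta|^2}$.
\end{theorem}

Equations \eqref{sub} are the subordination equations of free multiplicative convolution \cite{Biane,BB}, written for the two empirical spectra. The third condition in \eqref{three} cannot be dropped. It is the only one that fails for two traceless involutions, whose product has the eigenangles of a real Jacobi ensemble.

Call a possibly random sequence $g$ \emph{flat} if $f_g(\omega_N)\to0$ in probability for every sequence $\omega_N\in\DD$ with $N(1-|\omega_N|)\to\infty$. A matrix with equally spaced eigenvalues is flat, since then $f_g(\omega)=\pm\omega^{N-1}$. For flat $g$ the criterion becomes a condition on the trace of $h$, and it is sharp.

\begin{theorem}\label{flat}
Let $g$ be flat, and let $h$ be an independent random element of $SO(N)$ with conjugation invariant law.
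\begin{enumerate}[(i)]
\item If $N-|\tr h|\to\infty$ in probability, then $gh$ has sine statistics with density $N/2\pi$ at every $E\in(0,\pi)$. This applies to any diverging number of steps of the Rosenthal walk, with a uniform angle or a fixed angle in $(0,\pi]$.
\item Suppose $g$ is deterministic, $h$ is uniform on one conjugacy class, and $N-|\tr h|$ does not tend to infinity. Then the conclusion of (i) fails for almost every $E$.
\end{enumerate}
\end{theorem}

The closest earlier theorem we know is that of Che and Landon \cite{CL} on sums $A+VBV^*$. They assume that the two spectra converge, one of them to a continuous density with nearly optimal rigidity. Their setting does not include two factors of rank $o(N)$, which is where the transition at $\sqrt N$ occurs. For Dyson Brownian motion, fixed energy universality from regular initial data is proved in \cite{LSY} after time $N^{-1+\epsilon}$, the analogue of $\kappa\ge N^\epsilon$; see also \cite{CNV} for $\beta=2$. Unlike \cite{CL,LSY}, we obtain no rate of convergence. Our last step uses the theorem of Bourgade and Huang \cite{BH} stated in Section \ref{secloop}. The passage from eigenvector equidistribution to its hypotheses appears, for polynomials of Wigner matrices, in \cite{GHW}.

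\medskip
We now set up the proof of Theorem \ref{main}, whose hypotheses are in force until the end of Section \ref{secloop}. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, all unnormalized. Constants in $\lesssim$ do not depend on $N$ or on the parameters $y,\ell,r$ below. The symbols $o(1)$ and $\op(1)$ refer to $N\to\infty$ with the other parameters fixed. Convergence in law is metrizable, so we pass to subsequences freely.

Choose an automorphism $M$ of $\DD$ and $s\in[0,1)$ with $M(\omega_1/z)=-s$ and $M(\bar\omega_2)=s$. Define unitary matrices $a,b$ and normal matrices $P,Q$ by
\[
a=M\big((zg)^{-1}\big)^{-1},\qquad b=M(VhV^{-1}),\qquad P=\frac{a-s}{1+sa},\qquad Q=\frac{b+s}{1-sb},
\]
and put
\[
\rho=\frac{1-s^2}{1+s^2},\qquad \sigma=\frac{2s}{1+s^2},\qquad n=N\rho .
\]
Note that $\rho^2+\sigma^2=1$. We study the spectrum of $ab$ near $1$, and return to $gVhV^{-1}$ at the end.

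\begin{lemma}\label{bal}
We have $N\rho^2=\kappa$, $\tau(P)=\tau(Q)=0$ and $\tau|P|^2=\tau|Q|^2=1$. If $\sharp$ is the identity, entrywise conjugation or transposition, then
\begin{equation}\label{stab}
|1-\tau(PP^\sharp)\tau(QQ^\sharp)|\gtrsim1 .
\end{equation}
\end{lemma}
\begin{proof}
The map $M$ preserves pseudohyperbolic distance, so $\sigma=|\omega_1/z-\bar\omega_2|/|1-\eta|$. This gives $\rho^2=1-\sigma^2=\kappa/N$.

The matrix $T_g=(g-f_g(\omega_1))(1-\omega_1g)^{-1}$ is traceless by the definition of $f_g$. Define $T_h$ likewise, using $\omega_2$. The M\"obius map $(M+s)/(1-sM)$ has its zero at $\omega_1/z$ and its pole at $1/\omega_2$. By \eqref{sub} it follows that, for some constant $\alpha\neq0$,
\[
Q=\alpha VT_hV^{-1},\qquad P=\alpha^{-1}zT_g .
\]
So $P$ and $Q$ are traceless. Unitarity of $a$ and $b$ reads
\begin{equation}\label{circle}
\sigma(P+P^*)=\rho(1-|P|^2),\qquad \sigma(Q+Q^*)=\rho(|Q|^2-1),
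\end{equation}
and taking traces gives $\tau|P|^2=\tau|Q|^2=1$.

Write $\omega=\omega_1$ and $R=(1-\omega g)^{-1}$, so that $T_g=(R/G_g(\omega)-1)/\omega$. The resolvent identity and the relation $(1-\omega^2)RR^T=R+R^T-1$ give
\[
\tau(T_g^2)=f_g'(\omega),\qquad \tau(T_g\bar T_g)=f_g[\omega,\bar\omega],\qquad \tau(T_gT_g^T)=\frac{1-f_g(\omega)^2}{1-\omega^2},
\]
also at $\omega=0$ by continuity. The same holds for $h$. The first two cases of \eqref{stab} are therefore the last two conditions in \eqref{three}. In the third case,
\[
1-\tau(PP^T)\tau(QQ^T)=\frac{(1-z^2)(1-\eta^2)}{(1-\omega_1^2)(1-\omega_2^2)} .\qedhere
\]
\end{proof}

Next we linearize on $\C^N\otimes\C^2$. An $N\times N$ matrix acts on the first factor and a $2\times2$ matrix on the second. On block matrices, $\tau$ and $\Tr=N\tau$ act block by block and return $2\times2$ matrices, while $\tr$ is the full trace. Let $e_1,e_2$ be the standard basis of $\C^2$, and set
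\[
J=\begin{pmatrix}\rho&\sigma\\ \sigma&-\rho\end{pmatrix},\qquad
\Theta=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
e_+=\frac{e_1+se_2}{\sqrt{1+s^2}},\qquad e_-=\frac{e_2-se_1}{\sqrt{1+s^2}} .
\]
Then $Je_\pm=\pm e_\pm$. The unitary $U=a\otimes e_+e_-^T+b\otimes e_-e_+^T$ anticommutes with $J$, and $U^2=ab\oplus ba$. Write its eigenvalues as $e^{-i\lambda_j/n}$ with $-\pi n<\lambda_j\le\pi n$, and let $\xi_j$ be orthonormal eigenvectors. For nonreal $\zeta$ put
\[
k_j(\zeta)=\frac1{2n}\cot\frac{\lambda_j-\zeta}{2n},\qquad \cR(\zeta)=\sum_jk_j(\zeta)\xi_j\xi_j^*,\qquad m(\zeta)=\tr\cR(\zeta).
\]

Let $w=e^{i\zeta/n}$, where $y=\im\zeta>0$ and $|\zeta|\le\sqrt\kappa$. Define $P_w,Q_w$ like $P,Q$, with $wa,wb$ in place of $a,b$. We have $|1-w|\lesssim\rho/\sqrt\kappa$ and $1-s\ge\rho/2$, whence $|P_w-P|\lesssim|1-w|(1+|P|^2)$ as functions of $a$. Thus, uniformly in $\zeta$,
\begin{equation}\label{Pw}
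\|P_w\|\lesssim1/\rho,\qquad \tau|P_w-P|\lesssim|1-w|,\qquad \tau|P_w-P|^2=o(1),
\end{equation}
and likewise for $Q$. For skew-symmetric $\Omega$, let $D_\Omega$ be the derivative along $V\mapsto e^{x\Omega}V$, extended complex linearly in $\Omega$.

\begin{lemma}\label{proj}
For $0\le r\le1$, the projection $\Pi$ onto $\{(u,rQ_wu)\}$ along $\{(rP_wv,v)\}$ is well defined, and
\begin{equation}\label{ward}
D_\Omega\Pi=(1-\Pi)\Omega\Pi,\qquad \|\Pi\|\lesssim\frac ny,\qquad \|\Pi\|_2^2+\|1-\Pi\|_2^2\lesssim\frac ny\re\tr(J\Pi).
\end{equation}
For $r=1$ we have $\Pi=\frac12-in\cR(\zeta)J$, and so $\tr(J\Pi)=-in\,m(\zeta)$.
\end{lemma}
\begin{proof}
For $r=1$ the two subspaces are $\{\psi e_++wb\psi e_-\}$ and $\{wa\phi e_++\phi e_-\}$. So the form $J(\xi)=\xi^*J\xi$ is at least $\tanh(y/n)|\xi|^2$ on the first and at most $-\tanh(y/n)|\xi|^2$ on the second. These inequalities persist for $r<1$, because $y/n\le\rho$ and
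\[
J(u,rv)=rJ(u,v)+\rho(1-r)(|u|^2+r|v|^2),
\]
with a symmetric identity for $J(ru,v)$. Hence the subspaces are complementary, and
\[
\tanh(y/n)\big(|\Pi\xi|^2+|\xi-\Pi\xi|^2\big)\le J(\Pi\xi)-J(\xi-\Pi\xi)=2\re\xi^*J\Pi\xi-J(\xi).
\]
This gives the operator norm bound. Summing over a basis gives the other bound. The derivative formula holds because the range moves by $e^{x\Omega}$ while the kernel stays fixed. Finally,
\[
\tfrac12-in\cR J=\tfrac12\big(1+(1+wU)(1-wU)^{-1}J\big)=(1-wU)^{-1}(e_+e_+^T-wUe_-e_-^T).
\]
For $r=1$, this operator fixes the first subspace and kills the second.
\end{proof}

The last preliminary is integration by parts. Let $\Omega_\iota$ run through the $\binom N2$ elementary skew-symmetric matrices. Put $D_\iota=D_{\Omega_\iota}$ and $|\nabla F|^2=\sum_\iota|D_\iota F|^2$. We recall the Poincar\'e inequality $\Var F\lesssim N^{-1}\EE|\nabla F|^2$ on $SO(N)$. For a smooth $N\times N$ matrix function $Y$ of $V$, set $\dv Y=\sum_\iota D_\iota\tr(\Omega_\iota Y)$. Since $\sum_\iota\tr(\Omega_\iota Y)\Omega_\iota=Y^T-Y$, invariance of Haar measure gives
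\begin{equation}\label{ibp}
\EE[F\dv Y+D_{Y^T-Y}F]=0 .
\end{equation}
If $D_\Omega Y=\sum_kL_k\Omega L_k'$, then the identity $\sum_\iota\Omega_\iota L\Omega_\iota=L^T-\tr L$ gives
\begin{equation}\label{div}
\dv Y=\sum_k\big(\tr(L_k^TL_k')-\tr L_k\tr L_k'\big).
\end{equation}

\begin{lemma}\label{SD}
Let $Y$ be a smooth block matrix function of $V$. Suppose that either $D_\Omega Y$ or $D_\Omega Y-[\Omega,Y]$ equals $\sum_kL_k\Omega L_k'$ for all $\Omega$. Then for every smooth $\chi\ge0$,
\[
\Big\|\chi\sum_k\Tr L_k\Tr L_k'\Big\|_{L^2}\lesssim\Big\|\chi\sum_k\|L_k\|_2\|L_k'\|_2+|\nabla\chi|\,\|Y\|_2\Big\|_{L^2}.
\]
\end{lemma}
\begin{proof}
It suffices to treat each block of $Y$ separately. The Laplacian $\mathcal L=-\sum D_\iota^2$ commutes with every $D_\iota$. For $\varphi$ of mean zero we therefore have $\langle\varphi,D_\iota y_\iota\rangle=-\langle D_\iota\mathcal L^{-1/2}\varphi,\mathcal L^{1/2}y_\iota\rangle$, and Cauchy--Schwarz gives
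\[
\EE\Big|\sum_\iota D_\iota y_\iota\Big|^2\le\sum_\iota\EE|\nabla y_\iota|^2 .
\]
Take $y_\iota=\chi\tr(\Omega_\iota Y)$, and use \eqref{div} together with
\[
\sum_\iota|\tr\Omega_\iota Y|^2\le2\|Y\|_2^2,\qquad \sum_\iota\|L\Omega_\iota L'\|_2^2\le2\|L\|_2^2\|L'\|_2^2,\qquad |\tr L^TL'|\le\|L\|_2\|L'\|_2 .
\]
This proves the first case. The second is the first applied to $V^{-1}YV$ as a function of $V^{-1}$.
\end{proof}

\section{Local law for the product of two conjugacy classes}

In this section and the next, $\zeta=iy$ with $y\ge1$. Set
\[
\Pi_0=\binom10(1,\,-P_w),\qquad \Pi_1=\binom1{Q_w}(1,\,0),\qquad \cE(\Phi)=\tau\big(\Phi(\Pi-\Pi_0)\big),
\]
\[
\Delta=\tau(\Pi)-e_1e_1^T,\qquad d=\|\Delta\|_2/\rho .
\]
The properties in Lemma \ref{bal} are preserved if we replace $(a,b)$ by $(-b,-a)$ and conjugate everything by $V^{-1}$. Up to that conjugation, this replaces $(P,Q)$ by $(-Q,-P)$ and $\Pi$ by $\Theta(1-\Pi)\Theta^{-1}$. It exchanges $\Delta_{12}$ with $\Delta_{21}$, and it preserves $d$ and the spectrum of $U$. We call it the mirror symmetry.

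\begin{lemma}\label{LL}
There is a constant $\epsilon_0\in(0,\frac12)$ with the following property. Fix $y\ge1$ and take $r=1$. Let $A_y=\{d\le\epsilon_0\}$, and let $\|\cdot\|_*$ be the $L^2$ norm restricted to $A_y$. Then
\[
\PP(A_y^c)\lesssim y^{-2}+o(1),
\]
and for every deterministic $N\times N$ matrix $\Phi$ with $\|\Phi\|\le1$,
\begin{equation}\label{ll}
\|\Delta\|_*+\|\cE(\Phi)\|_*+\big\|\tau\big(V\Phi V^{-1}(\Pi-\Pi_1)\big)\big\|_*\lesssim\rho/y .
\end{equation}
\end{lemma}
\begin{proof}
We first prove \eqref{ll} uniformly for $1\le y\le\sqrt\kappa$ and $0\le r\le1$, with $\tilde P=rP_w$ and $\tilde Q=rQ_w$ replacing $P_w$ and $Q_w$ in $\Pi_0$ and $\Pi_1$. By \eqref{Pw}, $\tau(\tilde P)$ and $\tau(\tilde Q)$ are $O(y/n)=O(\rho/y)$. On $\{d\le1\}$ we have $|\tr J\Pi|\lesssim n$, so \eqref{ward} gives
\begin{equation}\label{apriori}
\|\Pi\|_2+\|1-\Pi\|_2\lesssim\frac n{\sqrt y},\qquad |\nabla d|\lesssim\frac{\|\Pi\|\,\|1-\Pi\|_2}n\lesssim\frac n{y^{3/2}} .
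\end{equation}
Let $\chi$ be a smooth function of $d$ that equals $1$ for $d\le\frac12$ and $0$ for $d\ge1$. Lemma \ref{SD} with $Y=\Phi\Pi$ yields
\[
\big\|\tau(\Phi(1-\Pi))\,\tau(\Pi)\big\|_*\lesssim\|\Phi\|\rho^2/y .
\]
Since $1-\Pi_0=\binom{\tilde P}1(0,\,1)$, the first column of this estimate says
\[
\cE(\Phi)e_1=\Delta_{21}\,\tau\Big(\Phi\binom{\tilde P}1\Big)-\cE(\Phi)\Delta e_1+O_*(\|\Phi\|\rho^2/y),
\]
where $O_*$ refers to $\|\cdot\|_*$. The projections $\Pi$ and $\Pi_0$ have the same kernel, so $\cE(\Phi)e_2=-\cE(\tilde P\Phi)e_1$. Apply the last display to $\Phi$ and to $\tilde P\Phi$, and recall that $\|\tilde P\|\lesssim1/\rho$. With $\mathcal N=\sup_{\|\Phi\|\le1}\|\cE(\Phi)\|_*$, we get for $\|\Phi\|\le1$
\[
\cE(\Phi)=\Delta_{21}\,\tau\Big(\Phi\binom{\tilde P}1(1,\,-\tilde P)\Big)+O_*(\epsilon_0\mathcal N+\rho/y).
\]
The constants here do not depend on $\epsilon_0$. For small $\epsilon_0$ it follows that $\mathcal N\lesssim\|\Delta\|_*+\rho/y$. Now take $\Phi=1$, and use the mirror symmetry as well. Each of
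\[
\Delta_{11},\qquad\Delta_{22},\qquad \Delta_{12}+\tau(\tilde P^2)\Delta_{21},\qquad \Delta_{21}+\tau(\tilde Q^2)\Delta_{12}
\]
is then $O_*(\epsilon_0\|\Delta\|_*+\rho/y)$. We have $|1-r^4x|\ge|1-x|/2$ whenever $|x|\le1$. So \eqref{stab} and \eqref{Pw} show that this linear system has a bounded inverse. For small $\epsilon_0$ we conclude that $\|\Delta\|_*+\mathcal N\lesssim\rho/y$. The third term of \eqref{ll} is the mirror image of the second.

It remains to show that $A_y$ is likely. Let $\varphi\in[0,1]$ be a smooth function of $d$ that equals $1$ for $d\le\epsilon_0/2$ and $0$ for $d\ge\epsilon_0$. By \eqref{ll},
\begin{equation}\label{gap}
\PP(\epsilon_0/2\le d\le\epsilon_0)\lesssim y^{-2}.
\end{equation}
Take $y=\sqrt\kappa$. The Poincar\'e inequality and \eqref{apriori} give $\Var\varphi\lesssim\kappa/y^3=o(1)$. Hence
\[
(\EE\varphi)(1-\EE\varphi)=\Var\varphi+\EE[\varphi(1-\varphi)]=o(1)
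\]
uniformly in $r$. At $r=0$ we have $d=0$. By continuity in $r$, $\EE\varphi=1-o(1)$ at $r=1$.

Now keep $r=1$ and decrease $y$. The matrix $\mathcal C=(1+wU)(1-wU)^{-1}=(2\Pi-1)J$ satisfies $\partial_y\mathcal C=(1-\mathcal C^2)/2n$. So \eqref{apriori} gives $|\partial_yd|\lesssim1/y$ on $\{d\le1\}$. By \eqref{gap}, $|\partial_y\EE\varphi|\lesssim y^{-3}$. Integrating from $y$ to $\sqrt\kappa$ completes the proof.
\end{proof}

For fixed $\zeta$ in the upper half-plane and large $N$, we have $|k_j(\zeta)|\lesssim|\lambda_j-\zeta|^{-1}$ and $\im k_j(\zeta)\asymp\im\zeta/|\lambda_j-\zeta|^2$. Also $m(iy)=i+O(d)$. Therefore
\begin{equation}\label{tail}
\sum_j\frac1{\lambda_j^2+\ell^2}\lesssim\frac1\ell\qquad\text{on }A_\ell .
\end{equation}
In particular, the number of $\lambda_j$ in a bounded interval is tight. Moreover $\sum_{|\lambda_j|>\ell}\lambda_j^{-2}\to0$ in probability as $N\to\infty$ and then $\ell\to\infty$.

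\section{Equidistribution of the eigenvectors}

For a block matrix $K$ put $\langle K\rangle=\frac12\tau\big((P^*,\,1)K\binom P1\big)$. This is a state, and it equals half the trace on constant $2\times2$ matrices.

\begin{lemma}\label{QE}
Let $K$ be deterministic with $\|K\|\lesssim1$. For every fixed $\ell$,
\[
\max_{|\lambda_i|,|\lambda_j|\le\ell}\Big(|\xi_i^*K\xi_j-\delta_{ij}\langle K\rangle|+|\xi_i^*K\bar\xi_j|\Big)=\op(1).
\]
\end{lemma}
\begin{proof}
Fix $y$ and take $r=1$. Let $\sharp$ be the identity, conjugation, transposition or the adjoint. Let $\Pi'$ be the projection onto $\{(u,Q_w^\sharp u)\}$ along $\{(P_w^\sharp v,v)\}$. In the four cases, $\Pi'$ equals
\[
\Pi,\qquad\bar\Pi,\qquad\Theta(1-\Pi)^T\Theta^{-1},\qquad\Theta(1-\Pi)^*\Theta^{-1}.
\]
So $\Pi'$ has the same derivative formula and norm bounds as $\Pi$, and $\|\tau(\Pi')-e_1e_1^T\|_2=\|\Delta\|_2$. Put $Z_0=(y/n)^2\Pi K$ and $Z=Z_0\Pi'$. Then
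\begin{align}
D_\Omega Z&=(1-\Pi)\Omega Z-Z\Omega\Pi'+Z_0\Omega\Pi',\label{DZ1}\\
D_\Omega Z-[\Omega,Z]&=-\Pi\Omega Z+Z\Omega(1-\Pi')+Z_0\Omega\Pi'.\label{DZ2}
\end{align}
On $\{d\le1\}$ we have $\|Z_0\|_2=o(N^{-1/2})$, because $n^2/N=\kappa\to\infty$. For $p=1,2$, let $\Lambda_p$ be the $L^2$ norm of $\|Z\|_p$ on $\{d\le1\}$. We write $\approx$ for equality up to an error whose $L^1$ norm on $A_y$ is
\[
O\big(\Lambda_1/y+\Lambda_2/\sqrt y\big)+o(1).
\]

\emph{Step 1: a bound with two resolvents.} Let $\Phi$ be deterministic, with $\|\Phi\|\lesssim1/\rho$ and $\tau|\Phi|^2\lesssim1$. Apply Lemma \ref{SD} to $\Phi Z$, using \eqref{DZ1} and the cutoff $\chi$ of the previous section, and divide by $N$. The term with $Z_0$ contributes $o(1)$, so
\[
\tau(\Phi(1-\Pi))\Tr Z\approx\Tr(\Phi Z)\,\tau(\Pi').
\]
By \eqref{ll} and Cauchy--Schwarz, we may replace $\Pi$ by $\Pi_0$ and $\tau(\Pi')$ by $e_1e_1^T$ at a cost of $O(\Lambda_1/y)$. The first column becomes
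\[
\Tr(\Phi Z)e_1\approx\tau\Big(\Phi\binom{P_w}1\Big)\tr Z_{21}.
\]
We have $Ze_2=-Ze_1P_w^\sharp$. So for bounded $\Phi$, the second column of $\Tr(\Phi Z)$ is obtained from the same formula with $P_w^\sharp\Phi$ in place of $\Phi$. By \eqref{Pw}, for every bounded deterministic block matrix $K'$,
\begin{equation}\label{rankone}
\tr(K'Z)\approx\tau\Big((1,\,-P^\sharp)K'\binom P1\Big)\tr Z_{21}.
\end{equation}
In particular $\tr Z_{12}\approx-\tau(PP^\sharp)\tr Z_{21}$.

Repeat the argument with $\Phi=Q_w^\sharp$, using \eqref{DZ2} and $\Pi_1$. This gives $\tau(\Phi\Pi_1)\Tr Z\approx\Tr(\Phi Z)e_2e_2^T$, whose $(2,2)$ entry is
\[
\tau(QQ^\sharp)\tr Z_{12}\approx\tr(Q_w^\sharp Z_{22}).
\]
Now $Z$ agrees with $Z_0$ on the range of $\Pi'$, so the right side is $-\tr Z_{21}+o(1)$. If $\sharp$ is not the adjoint, \eqref{stab} therefore gives $\tr Z_{21}\approx0$, and then $\tr(K'Z)\approx0$ for all bounded $K'$. If $\sharp$ is the adjoint, \eqref{rankone} gives $\tr(\Theta K'Z)\approx2\langle K'\rangle\tr Z_{21}$.

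Substitute $\Pi=\frac12-in\cR J$, where $\cR=\cR(iy)$. The terms containing a factor $\frac12$ have trace norm $o(1)$. The constant $2\times2$ factors can be absorbed into $K$ and $K'$. In the adjoint case, the rightmost factor $\Theta^{-1}$ cancels the $\Theta$ above. We obtain
\begin{equation}\label{two}
y^2\tr(K'\cR K\cR^\sharp)\approx0\qquad\text{if $\sharp$ is not the adjoint, or if }\langle K'\rangle=0,
\end{equation}
where $\Lambda_p$ now denotes the $L^2$ norm of $y^2\|\cR K\cR^\sharp\|_p$ on $\{d\le1\}$.

\emph{Step 2: two applications of this bound.} Put $H=y\im\cR$. For the first assertion of the lemma we may assume $\langle K\rangle=0$, and we set $K_{ij}=\xi_i^*K\xi_j$ and $\Sigma_y=\tr(K^*HKH)$. For the second we set $K_{ij}=\xi_i^*K\bar\xi_j$ and $\Sigma_y=\tr(K^*HK\bar H)$. In both cases
\[
\Sigma_y\asymp\sum_{i,j}|K_{ij}|^2\frac{y^4}{(\lambda_i^2+y^2)(\lambda_j^2+y^2)} .
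\]
Also $\Sigma_y$ is the imaginary part of a combination of two traces of the form \eqref{two}, with $K'=K^*$. Thus $\Sigma_y\approx0$.

On $\{d\le1\}$ we have $\|\cR\|\lesssim1/y$ and $\|\cR\|_2\lesssim y^{-1/2}$. These give the crude bounds $y^2\|\cR K\cR^\sharp\|_1\lesssim y$ and $y^2\|\cR K\cR^\sharp\|_2\lesssim\sqrt y$. Hence
\begin{equation}\label{first}
\EE[\Sigma_y;A_y]\lesssim1\qquad\text{for every fixed $y$ and large $N$.}
\end{equation}
Now split $\cR$ according to whether $|\lambda_j|\le y^2$. By \eqref{tail}, the outer part has Hilbert--Schmidt norm $O(1/y)$ on $A_{y^2}$. The inner block of $(K_{ij})$ has Hilbert--Schmidt norm $O(\Sigma_{y^2}^{1/2})$. So on $\{d\le1\}\cap A_{y^2}$,
\[
y^2\|\cR K\cR^\sharp\|_1\lesssim\sqrt y\,(1+\Sigma_{y^2}^{1/2}),\qquad y^2\|\cR K\cR^\sharp\|_2\lesssim1+\Sigma_{y^2}^{1/2}.
\]
Apply \eqref{first} at $y^2$. On the complement of $A_{y^2}$, which has probability $O(y^{-4})+o(1)$, use the crude bounds. This gives $\Lambda_1\lesssim\sqrt y$ and $\Lambda_2\lesssim1$. Therefore
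\[
\EE[\Sigma_y;A_y]\lesssim y^{-1/2}+o(1).
\]
For $y\ge\ell$ we have $\sum_{|\lambda_i|,|\lambda_j|\le\ell}|K_{ij}|^2\lesssim\Sigma_y$. Let $N\to\infty$ and then $y\to\infty$.
\end{proof}

\section{Loop equations and the proof of Theorem \ref{main}}\label{secloop}

A Nevanlinna function is a holomorphic function on the upper half-plane with nonnegative imaginary part. We extend it to the lower half-plane by reflection. It is \emph{particle generated} if its representing measure is a locally finite sum of unit point masses. Our $m$ is of this kind, with particles $\lambda_j+2\pi n\mathbb Z$. The class is closed under locally uniform convergence, and such convergence implies vague convergence of the particles \cite[Lemma 2.1]{BH}.

\begin{theorem}[Bourgade and Huang {\cite[Theorem 1.5]{BH}}, case $\beta=2$]\label{BHthm}
Let $m$ be a random particle generated Nevanlinna function such that each $m(\zeta)$ has finite moments of all orders. Suppose that for all $p\ge1$ and $\zeta_1,\ldots,\zeta_p\in\C\setminus\R$,
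\[
\EE\Big[(m(\zeta_1)^2+1)\prod_{j=2}^pm(\zeta_j)\Big]+\sum_{j=2}^p\EE\Big[\partial_{\zeta_j}m[\zeta_1,\zeta_j]\prod_{l\ne1,j}m(\zeta_l)\Big]=0 .
\]
Then the poles of $m$ form the sine process of intensity $1/\pi$.
\end{theorem}

\begin{lemma}\label{sine}
The point process $\{\lambda_j\}$ converges in law to the sine process of intensity $1/\pi$.
\end{lemma}
\begin{proof}
Fix $\zeta$ with $\im\zeta>0$. We evaluate $\Pi$, $\cE$ and $m$ at $\zeta$, with $r=1$, and put $\delta=-im-1$. Constants in this proof may depend on $\zeta$ and on the test function chosen below. For bounded deterministic $\Phi$ let $\Gamma_\Phi=\frac12\tau\big(\Phi\binom P1(P^*,\,1)\big)$, so that $\Gamma_1=\frac12$. By Lemma \ref{proj} and \eqref{Pw}, the values of $\cE(\Phi)$ at $\zeta$ and at $iy$ differ by
\[
-i\rho\sum_j\big(k_j(\zeta)-k_j(iy)\big)\Tr(\Phi\xi_j\xi_j^*)J+o(\rho).
\]
By Lemma \ref{QE} and \eqref{tail}, we may replace $\Tr(\Phi\xi_j\xi_j^*)$ by $\Gamma_\Phi$ with error $\op(\rho)$. Letting $y\to\infty$ and using Lemma \ref{LL}, we obtain
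\begin{equation}\label{micro}
\cE(\Phi)=\rho\delta\,\Gamma_\Phi J+\op(\rho).
\end{equation}

\emph{Choice of the vector field.} We shall use \eqref{ibp} with $Y=\Phi\Pi_{11}$. Put $\gamma=\tau(\Phi|P|^2)$ and $\beta=\tau(\Phi P)$. After passing to a subsequence there are two cases.

If $\rho>\frac12$, take $\Phi=1$. Then $\gamma=1$ and $\beta=0$.

If $\rho\le\frac12$, note that by \eqref{stab} one of $|1+\tau(P^2)|$ and $|1+\tau(Q^2)|$ is bounded below. By the mirror symmetry we may assume it is the first. Take $\Phi=\rho P_w$. Multiplying \eqref{circle} by $P$ and taking the trace gives
\begin{equation}\label{gamma}
\gamma=-\sigma(1+\tau(P^2))+o(1),\qquad\beta=\rho\,\tau(P^2)+o(\rho).
\end{equation}
So in both cases $\|\Phi\|\lesssim1$, $|\gamma|\asymp1$ and $\beta=O(\rho)$.

\emph{Its divergence.} By \eqref{micro}, the first row of $\tau(\Phi(1-\Pi))$ is
\[
\Big(-\tfrac{\rho\delta}2(\rho\gamma+\sigma\beta)+\op(\rho^2),\quad\beta-\tfrac{\rho\delta}2(\sigma\gamma-\rho\beta)+\op(\rho)\Big).
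\]
The error $\op(\rho^2)$ needs justification when $\rho\le\frac12$. In that case the first entry is exactly $-\rho\,\cE(P_w)_{11}=\rho\,\cE(1)_{12}$, which equals $\rho^2\sigma\delta/2+\op(\rho^2)$. This agrees with the display, because $\rho\gamma+\sigma\beta=-\rho\sigma+o(\rho)$ by \eqref{gamma}.

The first column of $\tau(\Pi)$ is $(1+\rho^2\delta/2,\ \rho\sigma\delta/2)^T+\op(\rho)$. The product of the row and the column is therefore
\[
-\tfrac14\gamma\rho^2(2\delta+\delta^2)+\op(\rho^2)=\tfrac14\gamma\rho^2(m^2+1)+\op(\rho^2).
\]
Up to $\op(n^2)$, the transposed terms in \eqref{div} form a finite sum of terms $n^2\tr(K'\cR K\cR^T)$ with bounded deterministic $K$ and $K'$. These are $\op(n^2)$ by Lemma \ref{QE} and \eqref{tail}. Hence
\begin{equation}\label{divY}
\dv Y=-\tfrac14\gamma n^2(m^2+1)+\op(n^2).
\end{equation}

\emph{Its action on the eigenvalues.} First order perturbation theory gives $D_\Omega\lambda_i=-in\,\xi_i^*J\Omega\xi_i$. We use this only to differentiate traces of smooth functions of $U$, where it is valid regardless of multiplicities. Denoting blocks by superscripts, we have
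\[
Y=\tfrac12\Phi-in\sum_jk_j(\zeta)\,\Phi\xi_j^1\big((J\xi_j)^1\big)^* .
\]
Let $\lambda_i$ range over a bounded interval. By Bessel's inequality, the indices with $|\lambda_j|>\ell$ contribute $O(n/\ell)$ to both $\xi_i^*JY\xi_i$ and $\xi_i^*JY^T\xi_i$. Lemma \ref{QE} applies to the remaining indices. Since $(\Gamma_\Phi J\Gamma_1J)_{11}=\gamma/4$, it gives
\[
\xi_i^*JY\xi_i=-\tfrac i4\gamma n\,k_i(\zeta)+\op(n),\qquad\xi_i^*JY^T\xi_i=\op(n).
\]
So $D_{Y^T-Y}\lambda_i=\frac14\gamma n^2/(\lambda_i-\zeta)+\op(n^2)$ for these $i$. For all $i$ this derivative is $O(n^2)$, because $\|Y\|\lesssim n$. Using \eqref{tail} again, for each $\zeta'\notin\R$ we get
\begin{equation}\label{Dm}
D_{Y^T-Y}\,m(\zeta')=\tfrac14\gamma n^2\,\cD m(\zeta')+\op(n^2),\qquad\cD m(\zeta'):=-\partial_{\zeta'}m[\zeta,\zeta'].
\end{equation}

\emph{Passage to the limit.} Let $F$ be a smooth compactly supported function of $m(\zeta)$ and finitely many other values of $m$. Define $\cD F$ by the chain rule, using $\overline{m(\zeta')}=m(\bar\zeta')$. Put $q=(\cE(1),\cE(\Phi))/\rho$. By \eqref{micro}, there is a fixed ball such that the event that $F\neq0$ and $q$ lies outside the ball has probability $o(1)$. Let $\psi$ be smooth, compactly supported and equal to $1$ near this ball. Apply \eqref{ibp} to $F\psi(q)$.

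On the support of $F\psi(q)$, \eqref{ward} gives $\|\Pi\|_2+\|1-\Pi\|_2\lesssim n$. The row above is then $(O(\rho^2),O(\rho))$ and the column is $(O(1),O(\rho))^T$. So $\dv Y$, $D_{Y^T-Y}F$ and $D_{Y^T-Y}q$ are all $O(n^2)$ there. Bounded convergence, \eqref{divY} and \eqref{Dm} now give
\[
\EE\big[(m(\zeta)^2+1)F-\cD F\big]\to0 .
\]
By Lemma \ref{LL} and Montel's theorem, $m$ is tight for locally uniform convergence. So every subsequential limit, still written $m$, satisfies
\begin{equation}\label{loop}
\EE[(m(\zeta)^2+1)F]=\EE[\cD F].
\end{equation}

It remains to remove the compact support. We have $|\cD m(\zeta')|\le|m(\zeta')|/|\im\zeta\im\zeta'|$. Write $m=m(\zeta)$, and let $\vartheta$ be a fixed smooth cutoff function evaluated at $m/L$. Taking $F=(\bar m^2+1)|m|^{2k}\vartheta^2$ in \eqref{loop} gives, uniformly in $L\ge1$,
\[
\EE\big[|m^2+1|^2|m|^{2k}\vartheta^2\big]\le C_k\,\EE\big[(1+|m|)^{2k+2}\vartheta\big].
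\]
By Cauchy--Schwarz, finiteness of $\EE|m|^{2k}$ implies finiteness of $\EE|m|^{2k+4}$. So all moments are finite, and \eqref{loop} extends to polynomials $F$ by dominated convergence. Complex conjugation covers $\im\zeta<0$. Theorem \ref{BHthm} now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $a_x=M\big((e^{ix}zg)^{-1}\big)^{-1}$. For unitary matrices $u$ and $v$, the difference $M(u)-M(v)$ equals $u-v$ multiplied on both sides by invertible matrices. So the multiplicity of $e^{i(E-x)}$ in $gVhV^{-1}$ equals the multiplicity of $1$ in $a_xb$. On the unit circle $|M'|=|M-M(0)|^2/(1-|M(0)|^2)$, and therefore
\[
\partial_xa_x=i\nu\big(1-\re(\mu a_x)\big)a_x,\qquad\nu=\frac{1+|M(0)|^2}{1-|M(0)|^2},
\]
for a constant $\mu$ with $|\mu|<1$.

Write $\xi_j=\xi_j^+e_++\xi_j^-e_-$. The vectors $\psi_j=\sqrt2\,\xi_j^+$ with $-\pi n/2<\lambda_j\le\pi n/2$ form an orthonormal eigenbasis of $ab$, with eigenvalues $e^{-2i\lambda_j/n}$. Since $a\xi_i^-=e^{-i\lambda_i/n}\xi_i^+$ and $\langle e_-e_+^T\rangle=0$, Lemma \ref{QE} gives $\psi_i^*a\psi_j=\op(1)$ for bounded $\lambda_i,\lambda_j$.

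Put $x=2u/(\nu n)$ with $u$ in a bounded interval. Then $\|a_x-a\|=O(1/n)$. The eigenangles of $a_xb$ can be chosen analytic in $u$. Their speeds are $\frac2n(1-\re\mu\psi^*a_x\psi)\in(0,4/n)$, where $\psi$ is a corresponding unit eigenvector. So a branch that reaches $0$ stays within $O(1/n)$ of $0$. Its eigenvector satisfies $|(ab-1)\psi|=O(1/n)$, and hence lies within $O(1/\ell)$ of the span of the $\psi_j$ with $|\lambda_j|\le\ell$. All such branches therefore have speed $\frac2n(1+\op(1))$, uniformly in $u$.

It follows that the eigenangles of $gVhV^{-1}$ near $E$, counted with multiplicity, are
\[
E-2(\lambda_j+\op(1))/(\nu n).
\]
By Lemma \ref{sine} they have sine statistics with density $\nu n/2\pi$. Finally, $|M(0)|=|M^{-1}(0)|$, and $M^{-1}(0)$ is the hyperbolic midpoint of $\omega_1/z$ and $\bar\omega_2$. The hyperbolic cosine of half their distance is $1/\rho$. The midpoint formula in the hyperboloid model gives
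\[
\nu=\frac\rho2\Big(\frac{1+|\omega_1|^2}{1-|\omega_1|^2}+\frac{1+|\omega_2|^2}{1-|\omega_2|^2}\Big),\qquad\text{so}\qquad\nu\rho=\frac{1-|\eta|^2}{|1-\eta|^2}.\qedhere
\]
\end{proof}

\section{Local mixing time of the uniform Rosenthal walk}

The scale $\sqrt N$ has a simple origin. For $t\ll N$ the $t$ planes are nearly orthogonal, so the eigenangles are spaced about $1/t$ apart. Two planes overlap by about $N^{-1/2}$, and repulsion should begin when the overlap exceeds the spacing. To prove this we follow $G_{X_t}$ along the walk. The first lemma describes one step.

\begin{lemma}\label{step}
Let $X\in SO(N)$ and $\omega\in\DD$. Suppose $\delta=1-|\omega|\ge N^{-1/2}$, and that $\eta=\eta_X(\omega)$ satisfies $1-|\eta|\lesssim\delta$ and $|1-\eta^2|\gtrsim1$. Then $|G_X'|\lesssim1$ and $|G_X''|\lesssim1/\delta$ within distance $\delta/2$ of $\omega$. If $S$ is one step of the walk, with angle $\theta$, then
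\[
N\big(G_{XS}(\omega)-G_X(\omega)\big)=\omega\eta'\Big(\sum_\pm\frac{e^{\pm i\theta}}{1-e^{\pm i\theta}\eta}-\frac2{1-\eta}\Big)+\Xi,
\]
where $|\EE\Xi|\lesssim\varepsilon$ and $\EE|\Xi|^2\lesssim\varepsilon^2/\delta$, with $\varepsilon=1/(\delta\sqrt N)$.
\end{lemma}
\begin{proof}
Let $R=(1-\omega X)^{-1}$. Then
\[
\tau(R^*R)=\frac{1-|\eta|^2}{|1-\eta|^2(1-|\omega|^2)}\lesssim1\qquad\text{and}\qquad\|R\|\le1/\delta .
\]
This gives the derivative bounds, and $\eta'=(1-\eta)^2G_X'=O(1)$.

Write $S=1+B(r_\theta-1)B^T$, where $B$ is a uniform orthonormal $2$-frame and $r_\theta$ is the $2\times2$ rotation. Put $A=1-(B^TRB)^{-1}$. Since $\re R>\frac12$, the Schwarz lemma gives $\|A\|\le|\omega|$. The determinant lemma gives
\begin{equation}\label{det}
N(G_{XS}-G_X)=-\omega\,\partial_\omega\log\frac{\det(1-r_\theta A)}{\det(1-A)} .
\end{equation}
We use the standard bound $\EE\|B^TLB-\tau(L)\|^2\lesssim\tau(L^*L)/N$ for $L=R$ and $L=R'$. It shows that
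\[
\Upsilon=\|A-\eta\|/\delta+\|A'-\eta'\|\qquad\text{satisfies}\qquad\EE\Upsilon^2\lesssim\varepsilon^2 .
\]
For a small constant $c_0$, the event $\|A-\eta\|>c_0$ has probability $O(1/N)$. On it $|\Xi|\lesssim1/\delta$, because the two resolvents differ in rank at most two. Its contribution is within the stated bounds.

Off this event, work in the eigenbasis of $r_\theta$ and factor
\[
\det(1-r_\theta A)=1+\det A-e^{i\theta}A_{11}-e^{-i\theta}A_{22}=\lambda(1-e^{i\theta}\mu_+)(1-e^{-i\theta}\mu_-).
\]
Here $\lambda$ is the root near $1$ of $\lambda^2-(1+\det A)\lambda+A_{11}A_{22}$, and $\mu_+=A_{11}/\lambda$, $\mu_-=A_{22}/\lambda$. At $A=\eta$ the two roots are $1$ and $\eta^2$. So $\lambda$ and $\mu_\pm$ are analytic in $A$ on a ball of fixed radius. Consequently
\[
|\mu_\pm-\eta|\lesssim\delta\Upsilon,\qquad|\lambda'|+|\mu_\pm'-\eta'|\lesssim\Upsilon .
\]
Moreover $|\mu_\pm|\le|\omega|$. Indeed, as the matrix moves along the segment from $\eta$ to $A$, the determinant has no zero at any complex $\theta$ with $|\omega|<|e^{i\theta}|<1/|\omega|$.

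For $|\mu|\le1-\delta$, the function $e^{i\theta}/(1-e^{i\theta}\mu)$ of $\theta$ has mean zero and $L^2$ norm $O(\delta^{-1/2})$. Its derivative in $\mu$ has $L^2$ norm $O(\delta^{-3/2})$. Insert the factorization in \eqref{det} and condition on $B$. Then $\Xi$ is $O(\Upsilon)$ plus a term of mean zero and $L^2$ norm $O(\Upsilon\delta^{-1/2})$. Averaging over $B$ completes the proof.
\end{proof}

In particular, the increment of $G$ has mean $-2\omega(1-\eta)G'/N+O(\varepsilon/N)$ and variance $O(1/(N^2\delta))$. We cancel the mean by moving $\omega$.

\begin{lemma}\label{char}
Let $g$ be deterministic, $v_0\in\DD$, $\eta_0=\eta_g(v_0)$, and $v_j=v_0e^{2j(1-\eta_0)/N}$. Suppose that $\delta\sqrt N\to\infty$, that $1-|v_j|\asymp\delta$ for $0\le j\le t$, and that
\[
t/N\lesssim\delta,\qquad1-|\eta_0|\lesssim\delta,\qquad|1-\eta_0^2|\gtrsim1 .
\]
Then $\eta_{gX_t}(v_t)=\eta_0+\op(\delta)$.
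\end{lemma}
\begin{proof}
Let $u_j=G_{gX_j}(v_j)-G_g(v_0)$, stopped when $|u_j|$ exceeds a small multiple of $\delta$. Before that time Lemma \ref{step} applies to $gX_j$ at $v_j$, and hence also at $v_{j+1}$. Moving from $v_j$ to $v_{j+1}$ changes $G$ by $2v_{j+1}(1-\eta_0)G'/N+O(1/(N^2\delta))$. So the increments of $u_j$ have conditional mean $O((|u_j|+\varepsilon)/N)$ and conditional variance $O(1/(N^2\delta))$. The inequalities of Doob and Gronwall give $\max_j|u_j|=O_\PP(N^{-1/2})=\op(\delta)$. Thus the stopping occurs with probability $o(1)$.
\end{proof}

For $c>0$, $|\omega|\le1$ and $\omega\ne1$, let $B_c(\omega)$ be the unique solution in $\DD$ of
\[
v=\omega e^{-c(1-v)} .
\]
A solution exists in the closed disc by Brouwer's theorem, and $|v|=1$ would force $v=\omega=1$. Uniqueness follows from the Schwarz lemma.

Now suppose that $\eta_g\to\eta_\infty$ locally uniformly and $2t/N\to c\in(0,\infty)$. For $\omega\in\DD$, the map $v\mapsto\omega e^{-c(1-\eta_\infty(v))}$ has relatively compact image, so it has a unique fixed point $v$. The same is true before the limit. Lemma \ref{char} with $\delta\asymp1$ gives
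\begin{equation}\label{macro}
\eta_{gX_t}(\omega)\to\eta_\infty(v)\quad\text{in probability},\qquad|\eta_\infty(v)|\le|v|\le e^{-c(1-|\omega|)} .
\end{equation}
For $g=1$ the limit is $B_c(\omega)$. If $t/N\to\infty$, apply \eqref{macro} to the last $LN$ steps and let $L\to\infty$. This gives $\eta_{gX_t}\to0$ in probability.

\medskip
We now prove Theorem \ref{walk}. After passing to a subsequence we are in one of three regimes. Where no density is specified, we choose $D_N$ to nearly minimize the distance in law to the sine process, so it suffices to find a density along subsequences. In Regimes 2 and 3 we cut the walk into two independent factors. The second is conjugation invariant, so we may condition on both and insert an independent $V$. Convergence in probability of the relevant functions is made almost sure and locally uniform by passing to a further subsequence.

\begin{itemize}
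\item Regime 1. Suppose $g=1$ and $1\ll t\ll\sqrt N$. Take $\omega=ze^{i\zeta/t}$ with $\zeta$ fixed in the upper half-plane. Then $\delta\asymp1/t$ and $\varepsilon\to0$. Stop the walk when $N|G_{X_j}(\omega)-(1-\omega)^{-1}|$ exceeds $Lt$, where $L$ is a large constant. Until then $\eta_{X_j}(\omega)=\omega+O(Lt/N)=\omega+o(\delta)$. The Schwarz--Pick lemma applied to $f_{X_j}$ then gives $\eta_{X_j}'(\omega)=1+o(1)$. Let $\phi_j$ be the angle of $S_j$. By Lemma \ref{step}, the $j$th increment of $NG$ is
\[
\sum_\pm\Big(\frac1{1-\omega e^{\pm i\phi_j}}-\frac1{1-\omega}\Big)
\]
plus an error with conditional mean $o(1)$ and conditional second moment $o(t)$. The displayed terms are independent, with mean $O(1)$ and variance $O(t)$. By Doob's inequality, the probability of stopping tends to zero as $N\to\infty$ and then $L\to\infty$. Hence
\[
\frac it\Big(NG_{X_t}(\omega)-\frac{N-2t}{1-\omega}\Big)=\frac it\sum_{j\le t}\sum_\pm\frac1{1-\omega e^{\pm i\phi_j}}+\op(1).
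\]
The matrix $X_t$ has the eigenvalue $1$ at least $N-2t$ times. So the left side is a particle generated Nevanlinna function of $\zeta$, whose poles near the origin are the points $t(E-\theta_j)$. The sum on the right is a tight sequence of such functions, and its poles converge to the Poisson process of intensity $1/\pi$. The two sides have the same subsequential limits. This proves (i).

\item Regime 2. Suppose the walk starts at $1$ and $\sqrt N\ll t\ll N$. Let $g$ and $h$ now denote the two halves of $X_t$, and put $c=t/N$. Take $\omega=z(1-cx)$ with $x$ fixed and $\re x>0$. Apply Lemma \ref{char} to either half, with $\delta=c$ and $v_0=B_{c'}(\omega)$, where $c'\sim c$ is twice its number of steps divided by $N$. This gives
\[
\frac{1-f_g(z(1-cx))}c\longrightarrow1-z,
\]
and the same for $h$. These functions of $x$ have nonnegative real part, so they form a normal family. Since $\re(1-z)>0$, Hurwitz's theorem provides a solution of \eqref{sub} with
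\[
\omega_1,\ \omega_2=z\big(1-c(1-z)+o(c)\big),\qquad f_g'(\omega_1),\ f_h'(\omega_2)\to0 .
\]
Also $f_g[\omega_1,\bar\omega_1]=\im f_g(\omega_1)/\im\omega_1=O(c)$, and likewise for $h$. So the numbers \eqref{three} tend to $z^2$, $0$ and $0$. Finally,
\[
\kappa\sim2(1-\cos E)\,\frac{t^2}N\to\infty,\qquad\frac N{2\pi}\,\frac{1-|\eta|^2}{|1-\eta|^2}\sim\frac t\pi .
\]
Theorem \ref{main} gives (ii) in this range.

\item Regime 3. Suppose either that $t\ge(\frac14+\epsilon)N$ with $g$ arbitrary, or that $g=1$ and $t/N$ has a finite positive limit. Write $gX_t=g'h$, where $h$ consists of the last $k$ steps. Take $k=\lfloor(\frac14+\frac\epsilon2)N\rfloor$ in the first case and $k=\lfloor t/2\rfloor$ in the second. Let $c=\lim2k/N$.

By \eqref{macro} and the remark after it, along a subsequence $f_{g'}$ tends to a deterministic function $f$, and $f_h\to\tilde f=e^{-c(1-B_c)}$. Since $\EE\tau(g')=(1-2/N)^{t-k}\tau(g)$, we have $|f(0)|<1$. So both limits map $\DD$ into $\DD$. The function $\tilde f$ has no zero, so it is not an automorphism.

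Let $\mu$ be the limiting spectral distribution of $g'$, with transforms $G_\mu$ and $\eta_\mu(\omega)=\omega f(\omega)$. Then
\begin{equation}\label{atom}
\mu(\{e^{iE}\})<c .
\end{equation}
In the first case this holds because $\mu$ is invariant under complex conjugation, so the atom is at most $\frac12$. In the second case $\eta_\mu=B_c$ stays away from $1$ near $z$, so there is no atom.

We claim that $\varphi=ze^{-c(1-\eta_\mu)}$ has a fixed point $\omega_1\in\DD$. If not, the Denjoy--Wolff theorem gives a boundary point $u$ with $\lim_{r\uparrow1}|u-\varphi(ru)|/(1-r)\le1$. Then $|\varphi(ru)|\to1$, which forces $\eta_\mu(ru)\to1$ and $u=z$. Hence $|u-\varphi(ru)|\sim c/|G_\mu(rz)|$. Since $(1-r)G_\mu(rz)\to\mu(\{e^{iE}\})$, this contradicts \eqref{atom}.

Put $\omega_2=zf(\omega_1)\in\DD$ and $\eta=\eta_\mu(\omega_1)$. Then $\eta=\omega_2e^{-c(1-\eta)}$, so $\eta=B_c(\omega_2)$ and $z\tilde f(\omega_2)=\omega_1$. Thus $(\omega_1,\omega_2)$ solves the limiting form of \eqref{sub}. By the Schwarz--Pick lemma,
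\[
|f'(\omega_1)|,\ |f[\omega_1,\bar\omega_1]|\le\frac{1-|\omega_2|^2}{1-|\omega_1|^2},\qquad
|\tilde f'(\omega_2)|,\ |\tilde f[\omega_2,\bar\omega_2]|<\frac{1-|\omega_1|^2}{1-|\omega_2|^2}.
\]
So the limiting values of all three numbers \eqref{three} have modulus less than $1$. By Hurwitz's theorem, \eqref{sub} has solutions for $(g',h)$ that converge to $(\omega_1,\omega_2)$. For them $\kappa\asymp N$, and Theorem \ref{main} applies. This completes (ii) and proves the first half of (iii).
\end{itemize}

For the second half of (iii), let $g$ rotate $\lfloor N/2\rfloor$ orthogonal planes through the angle $E$. The matrix $X_t$ fixes a subspace of codimension at most $2t$. So $e^{iE}$ is an eigenvalue of $gX_t$ with multiplicity at least $\lfloor N/2\rfloor-2t$, which tends to infinity. No rescaling can then converge to the sine process. \qed

\section{Walks started from a flat spectrum}

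\begin{proof}[Proof of Theorem \ref{flat}]
(i) By conditioning and passing to subsequences, we may assume that the class of $h$ is deterministic and that $\tau(h)$ converges. For fixed $x\in\DD$, the Schwarz--Pick lemma gives $1-|f_h(x)|\asymp1-|\tau(h)|$. So by flatness, both $f_g(x)$ and $zf_g(zf_h(x))$ tend to $0$ in probability. Along a further subsequence they do so almost surely and locally uniformly.

The second map therefore has a fixed point $\omega_2\to0$, at which its derivative tends to $0$. Put $\omega_1=zf_h(\omega_2)=z\tau(h)+o(1)$. Then \eqref{sub} holds, the first two numbers in \eqref{three} tend to $0$, and $\kappa\asymp N-|\tr h|\to\infty$.

In the third number, the factor $f_h[\omega_2,\bar\omega_2]$ is bounded. If $\tau(h)\to0$, then $f_g[\omega_1,\bar\omega_1]\to0$ because $f_g\to0$ near the origin. Otherwise $|\im\omega_1|\gtrsim1$, since $\tau(h)$ is real, and $f_g[\omega_1,\bar\omega_1]=\im(\omega_2/z)/\im\omega_1\to0$. Theorem \ref{main} applies, and the density is asymptotic to $N/2\pi$.

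For the Rosenthal walk with a uniform or fixed angle $\theta$, we have
\[
\EE[\tr X_{j+1}\mid X_j]=\Big(1-\frac{2(1-\EE\cos\theta)}N\Big)\tr X_j,\qquad|\tr X_{j+1}-\tr X_j|\le4 .
\]
So $\EE\tr X_t\ge0$, $N-\EE\tr X_t\asymp\min(t,N)$ and $\Var\tr X_t\lesssim\min(t,N)$. Hence $N-|\tr X_t|\to\infty$ in probability whenever $t\to\infty$.

(ii) Along a subsequence, $\|h\mp1\|_2^2=2(N-|\tr h|)$ is bounded for one choice of sign. Fix a nonzero real test function $\varphi\in C_c^\infty(\R)$ and $L\ge1$. Let $F_E(\theta)=\varphi(N(\theta-E)/2\pi L)$, viewed as a function on the circle, and put $Z_E=\sum_jF_E(\theta_j)$. Let $H_E$ be the Hermitian matrix obtained by applying $F_E'$ to the eigenangles of $gh$. Differentiating along the conjugacy class of $h$ gives
\[
|\nabla Z_E|^2\lesssim\|[h,H_E]\|_2^2\lesssim\tr\big(|h\mp1|^2H_E^2\big).
\]
As operators, $\int_0^\pi H_E^2\,dE\lesssim N/L$. So the Poincar\'e inequality gives $\int_0^\pi\Var Z_E\,dE\lesssim1/L$.

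For the sine process, the variance of the corresponding statistic is $\int|\hat\varphi(k)|^2\min(|k|,L)\,dk$. This is bounded below uniformly in $L\ge1$. By Fatou's lemma, applied first in probability and then in $E$, the set of $E$ at which the conclusion of (i) holds has measure $O(1/L)$. Let $L\to\infty$.
\end{proof}

To summarize, the uniform Rosenthal walk reaches local equilibrium after any diverging number of steps from a flat spectrum, at the scale $\sqrt N$ from the identity, and after about $N/4$ steps from the worst starting point. All three times are far below the total variation mixing time. We have not treated the crossover $t\asymp\sqrt N$ or the points $E=0,\pi$.

\section{Acknowledgement}
Besides \cite{BH,GHW}, several tools are borrowed. Resolvent identities from Haar invariance go back to Pastur and Vasilchuk \cite{PV}, and optimal scale local laws for free sums are due to Bao, Erd\H os and Schnelli \cite{BES}. Controlling eigenvector overlaps by self-improving bounds on two resolvents is an idea of Cipolloni, Erd\H os and Schr\"oder \cite{CES}. The moment bound from the loop equation follows \cite{BMP}. The use of Denjoy--Wolff points in subordination is from \cite{BB}, and following a resolvent along characteristics is as in \cite{SW}.

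\end{document}
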